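# The Exact Price of Simultaneous Prediction Intervals with Fewer Calibration Points than Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much wider than the minimum-volume rectangle $d$ simultaneous prediction intervals must be when they are calibrated on $n$ observations. For symmetric log-concave residuals with arbitrary dependence, the minimax inflation of the geometric mean width is asymptotically $\max\{1,\log d/\log(n/\log d)\}$, whenever $d$ and $n/\log d$ diverge. Thus $\sqrt d$ observations cost exactly a factor of two. We also find the exact factor without symmetry and for mixtures of log-concave laws. It is attained by a conformal method, valid for all exchangeable data, that standardizes each output using a selected subset of the calibration points. For log-concave residuals and $\log d=n^{o(1)}$, a near-linear-time variant comes within a factor $1+2/\log(1/\alpha)$ of the minimax value. In contrast, standardization based on the marginal distributions can lose a factor of order $\log d$ even with unlimited data.

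## 1 Introduction

### 1.1 Motivation and Preview of Contributions

We study prediction intervals that must cover $d$ numerical outcomes at once, with probability $1-\alpha$. The outcomes often outnumber the observations available for calibration. A grid operator, for instance, may need joint bounds on tomorrow's load at thousands of substations while holding a few hundred days of forecast errors.

Fan and Sesia (2025) ask for prediction sets that are valid in finite samples, tight, fast to compute, and rectangular. They identify unequal marginal scales as the main obstacle. Their method standardizes each residual coordinate, takes the maximum, and calibrates the result, without modeling dependence. They prove validity and support tightness by experiments. This leaves open how tight simultaneous intervals can be when data are limited, and whether standardization reaches that limit.

The natural benchmark is the smallest rectangle with the required coverage. Standard guarantees against it need $n$ to be at least of order $d$, the VC dimension of rectangles. We give a sharp theory below that threshold.

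1. **The exact price.** For symmetric log-concave residuals, the best achievable ratio of geometric mean widths is asymptotically
$$\kappa_*=\max\Big\{1,\frac{\log d}{\log(n/\log d)}\Big\}.$$
Without symmetry, it is $2\kappa_*-1$. For mixtures of $J$ log-concave laws, $(n,d)$ is replaced by $(n/J,d/J)$, and the benchmark is given an arbitrarily small coverage margin (Theorem 6).

2. **Marginal standardization misses this limit.** The population oracle of Fan and Sesia, and every rule of the same type, can be too wide by a factor of order $\log d$ (Proposition 3). When $n=d^{c}$ with $0<c\le1$, the optimal factor in the symmetric case is only $1/c$.

3. **A fast method.** For log-concave residuals and $\log d=n^{o(1)}$, the price is attained up to an explicit constant in $O(nd\log(nd))$ operations (Theorem 7).

Our methods keep the form "standardize, then take the maximum." Dependence enters only through the choice of *which observations* are used to estimate the scales. We first analyze an oracle that knows which observations lie in the optimal rectangle. We then replace it by an exhaustive search, and finally by a convex relaxation.

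### 1.2 Related Works

Distribution-free rectangles go back to Wald (1943), whose construction uses up at least one observation per face. Conformal rectangles have been built from copulas (Messoudi et al., 2021), by rescaling (Sampson and Chan, 2024; Fan and Sesia, 2025; Rousseau and Messoudi, 2026), and by optimizing several calibration variables (Lützow et al., 2026). We know of no earlier sharp comparison with the optimal rectangle when $n\ll d$.

Volume guarantees against a class of sets usually rest on uniform convergence over that class (Scott and Nowak, 2006). Gao et al. (2025a,b) give efficient algorithms that compete with balls and ellipsoids for arbitrary distributions. Their guarantee for balls uses on the order of $d^2$ observations. Gollapudi et al. (2026) obtain bicriteria approximations for a combinatorial analogue.

Several of our ingredients are classical. Extrapolating a univariate tail under a hazard-rate condition is due to Hanson and Koopmans (1964) and Barlow and Proschan (1966). Nemirovski and Shapiro (2006) use dilations to reduce the dependence of scenario methods on the violation probability. Our union bound over subsets is a sample compression argument (Littlestone and Warmuth, 1986). Our convex relaxation is of the conditional value-at-risk type (Rockafellar and Uryasev, 2000). The new step is to extrapolate the tails of the law *conditioned on a convex set of inliers*, and to show that this is minimax optimal, including the constant.

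### 1.3 Outline

Section 2 defines the problem and examines marginal standardization. Section 3 develops the methods, and Section 4 states their optimality. Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Inequalities, maxima and absolute values of vectors are coordinatewise. The size of a vector $w$ of half-widths is
$$\operatorname{gm}(w)=\Big(\prod_{j=1}^d w_j\Big)^{1/d},$$
which is half the $d$-th root of the volume of the rectangle. Let $\hat Q_{1-\alpha}(x_1,\dots,x_h)$ be the $\lceil(1-\alpha)(h+1)\rceil$-th smallest of $x_1,\dots,x_h,+\infty$. For real $\kappa\ge1$, put $\binom{m+\kappa}{m}=\prod_{i=1}^m(1+\kappa/i)$.

### 2.2 Setup and Data Assumptions

Fix $\alpha\in(0,1/2]$ and a pre-trained model $\hat f$. The pairs $(X^i,Y^i)$, $i\in[n+1]$, have signed residuals $R^i=Y^i-\hat f(X^i)\in\mathbb R^d$. The absolute residuals $E^i=|R^i|$ are assumed almost surely positive.

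A *method* is a possibly randomized map from the first $n$ pairs to thresholds $W\in(0,\infty]^d$. It reports the intervals $\hat f_j(X^{n+1})\pm W_j$, and it is *valid* if
$$\mathbb P[E^{n+1}\le W]\ge1-\alpha. \tag{1}$$
Our methods satisfy (1) for all exchangeable data. The following assumption is used only to study their size.

**Assumption 1.** The $R^i$ are i.i.d. with law $P\in\mathcal P(J,\theta)$, where $\theta\in\{1,2\}$. The class $\mathcal P(J,2)$ consists of all mixtures of at most $J$ log-concave densities on $\mathbb R^d$. In its subclass $\mathcal P(J,1)$, each component is invariant under $z\mapsto-z$.

The case $J=1$ includes nondegenerate Gaussian laws with any covariance, uniform laws on convex bodies, and invertible linear images of independent Laplace variables. Mixtures allow multimodality and different noise regimes. Below, $R$ denotes a fresh draw from $P$ and $E=|R|$.

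We use three standard facts (Prékopa, 1973; Borell, 1975). Linear images of a log-concave law are log-concave. So are its restrictions to convex sets. A univariate log-concave law has a log-concave survival function.

### 2.3 Calibrating a Standardized Score

For a scale vector $\sigma>0$, define $\Phi(e;\sigma)=\max_j e_j/\sigma_j$. Suppose $\sigma$ is computed without using a fixed set $\mathcal I$ of $h$ calibration points. *Calibrating $\sigma$ on $\mathcal I$* means returning
$$W=\hat Q\,\sigma,\qquad \hat Q=\hat Q_{1-\alpha}\big(\Phi(E^i;\sigma):i\in\mathcal I\big). \tag{2}$$

**Lemma 1.** *The thresholds (2) satisfy (1) for exchangeable data. Suppose further that the data are i.i.d., and condition on the points outside $\mathcal I$ that determine $\sigma$ and a number $q$. If $\mathbb P[\Phi(E;\sigma)\le q]\ge1-\alpha+\gamma$ and $h\gamma\ge2$, then $\hat Q\le q$ with probability at least $1-e^{-h\gamma^2/2}$.*

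*Proof.* The first claim is the split conformal guarantee (Vovk et al., 2005). For the second, $\hat Q\le q$ holds if at least $(1-\alpha)(h+1)$ scores are at most $q$. The expected number of such scores exceeds this by at least $h\gamma-1\ge h\gamma/2$. Apply Hoeffding's inequality. ∎

### 2.4 An Ideal Population Oracle

An oracle that knows $P$ can achieve size
$$\mathrm{OPT}_\alpha(P)=\min\{\operatorname{gm}(w):\mathbb P[E\le w]\ge1-\alpha\}.$$
Let $\mathrm{med}_j>0$ be the smallest median of $E_j$. The feasible set is closed and every feasible $w$ satisfies $w\ge\mathrm{med}$, so the minimum is attained and positive.

We will use the following dilation inequality.

**Theorem 2** (Lovász and Simonovits, 1993; Guédon, 1999; see also Fradelizi, 2009). *Let $\mu$ be a log-concave probability measure and let $A=-A$ be a convex body. For every $t\ge1$,*
$$\mu\big((tA)^c\big)\le\mu(A^c)^{(t+1)/2}.$$

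In particular, for log-concave $P$ and $0<\alpha_0\le\alpha$,
$$\mathrm{OPT}_{\alpha_0}(P)\le\Big(\frac{2\log\alpha_0}{\log\alpha}-1\Big)\mathrm{OPT}_\alpha(P). \tag{3}$$

### 2.5 A Simple but Suboptimal Approach

Call thresholds *marginally standardized* if $W_j=\psi(F_j,t)$ for some function $\psi$. Here $F_j$ is the true law of $E_j$, and the common parameter $t$ may depend on the calibration data and on all of $P$. The oracle of Fan and Sesia is the case $\psi(F,t)=\operatorname{mean}(F)+t\operatorname{sd}(F)$. Median-based scaling and rules that assign equal marginal levels also have this form.

**Proposition 3.** *There are laws $P_d\in\mathcal P(1,1)$ under which all valid, marginally standardized thresholds satisfy, as $d\to\infty$,*
$$\operatorname{gm}(W)\ge(1-o(1))\frac{\log d}{\log(1/\alpha)}\,\mathrm{OPT}_\alpha(P_d)$$
*with probability at least $1-\alpha-o(1)$, whatever the value of $n$.*

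*Proof.* Let $k=\lceil d/\log d\rceil$ and $\eta=1/\log d$. Take independent standard Laplace variables $Z_0,\dots,Z_k$ and independent variables $U_1,\dots,U_d$ uniform on $[-\eta,\eta]$. Set $R_j=Z_j+U_j$ for $j\le k$ and $R_j=Z_0+U_j$ for $j>k$. This vector has a symmetric log-concave density and identical marginals. Hence all $W_j$ have a common value $v$.

The first $k$ coordinates show that the conditional coverage is at most $\exp(-ke^{-v-\eta})$. This tends to zero if $v\le\log k-\log\log d$. Validity therefore forces $v\ge(1-o(1))\log d$ with probability at least $1-\alpha-o(1)$.

Now take $w_j=2\log d+\eta$ for $j\le k$ and $w_j=-\log(\alpha-1/d)+\eta$ otherwise. A union bound shows that $w$ is feasible, and $\operatorname{gm}(w)\to\log(1/\alpha)$. ∎

The order $\log d$ is exact for the best rule of this type. Indeed, for log-concave $P$, Theorem 2 shows that $2\log_2(d/\alpha)\,\mathrm{med}$ is feasible, while $\operatorname{gm}(\mathrm{med})\le\mathrm{OPT}_\alpha(P)$.

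## 3 Methodology

### 3.1 An Inlier Oracle and Method Blueprint

Suppose an oracle reveals $m$ independent observations from $P$ conditioned on the optimal rectangle $\{E\le w\}$. Their coordinatewise maximum $\sigma$ satisfies $\sigma\le w$. When $m\ll d$, a fresh observation will typically exceed $\sigma$ in some coordinate. However, the conditioned law is still log-concave, or a mixture of such laws, so its tails can be extrapolated. Define
$$K(\kappa)=1+\theta(\kappa-1).$$

**Lemma 4.** *Let $P_0$ be a mixture of log-concave densities, symmetric if $\theta=1$, with all weights at least $\lambda$. Let $R,R^1,\dots,R^m$ be i.i.d. from $P_0$, and let $\sigma=\max_i|R^i|$. For every $\kappa\ge1$,*
$$\mathbb P\big[\Phi(|R|;\sigma)>K(\kappa)\big]\le d\,\lambda^{1-\kappa}\binom{m+\kappa}{m}^{-1}.$$
*For $\kappa=1$, this holds for every law $P_0$.*

*Proof.* Fix $j$. Write $S=\sum_c p_cS_c$ for the survival function of $|R_j|$, decomposed by component. Each component satisfies
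$$S_c(K(\kappa)t)\le S_c(t)^\kappa\qquad(t>0).$$
For $\theta=2$, this is Theorem 2 in dimension one. For $\theta=1$, it holds because $S_c$ is log-concave on $[0,\infty)$ and $S_c(0)=1$.

Since $S_c\le S/\lambda$, we obtain $S(K(\kappa)t)\le\lambda^{1-\kappa}S(t)^\kappa$. The variable $S(\sigma_j)$ is the minimum of $m$ independent uniforms, so its $\kappa$-th moment is $\binom{m+\kappa}{m}^{-1}$. Sum over $j$.

For $\kappa=1$, exchangeability alone gives $\mathbb P[|R_j|>\sigma_j]\le1/(m+1)$. ∎

For a single component, the required dilation is therefore determined by $\binom{m+\kappa}{m}\approx d$. What remains is to find suitable inliers without the oracle.

### 3.2 An Exhaustive Search over Subsets

Although rectangles have VC dimension of order $d$, a sample of size $h$ generates only $\binom hm$ candidates for $\sigma$. These can all be evaluated reliably, even when $m$ is a small constant fraction of $h$.

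> **Algorithm 1: Subset standardization**
>
> *Input:* $E^1,\dots,E^n$; $\gamma\in(0,\alpha/4]$; an integer $1\le m\le h/4$, where $h=\lfloor n/2\rfloor$.
>
> 1. For each $I\subset[h]$ of size $m$, set $\sigma^I=\max_{i\in I}E^i$.
> 2. Let $q^I$ be the $\lceil(1-\alpha+2\gamma)(h-m)\rceil$-th smallest of the scores $\Phi(E^i;\sigma^I)$, $i\in[h]\setminus I$.
> 3. Choose $\hat I$ minimizing $q^I\operatorname{gm}(\sigma^I)$.
> 4. Calibrate $\sigma^{\hat I}$ on $\{h+1,\dots,2h\}$.

**Theorem 5.** *Algorithm 1 is valid for exchangeable data. Suppose the $R^i$ are i.i.d. from a law $P\ge(1-\alpha+4\gamma)P_0$, where $P_0$ is as in Lemma 4 and is supported on $\{|z|\le w\}$. Then, for every $\kappa\ge1$,*
$$\mathbb P\big[\operatorname{gm}(W)>K(\kappa)\operatorname{gm}(w)\big]\le\frac{d\,\lambda^{1-\kappa}}{\gamma\binom{m+\kappa}{m}}+4\binom hm e^{-h\gamma^2/2}. \tag{4}$$

Nothing is assumed about the rest of $P$, so the theorem allows contamination by arbitrary outliers. Its proof uses only that $\operatorname{gm}$ is monotone and homogeneous. The same bound therefore holds if $\operatorname{gm}$ is replaced throughout by any weighted sum of widths.

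### 3.3 A Near-Linear-Time Method

Lemma 4 does not require the inliers to come from a rectangle. For log-concave $P$, any centrally symmetric convex set of sufficient probability will do, provided that $m$ points from it have a small bounding box. We learn such a set by stochastic gradient descent.

Fix $\gamma\in(0,\alpha/4]$ and set
$$h=\lfloor n/4\rfloor,\qquad \beta=\alpha-3\gamma,\qquad \Lambda=2\log_2(n^2d),\qquad M=n/\Lambda,$$
$$k=\lfloor n/\Lambda^5\rfloor,\qquad m=\lceil(1-\alpha+2\gamma)k\rceil.$$
We take $n$ large enough that $1\le m<k$.

Given pilot scales $s>0$, let $x_j(e)=\log\min\{e_j/s_j,\Lambda\}$. For $u$ in the cube $\mathcal U=[-\log\Lambda,\log\Lambda]^d$, define
$$
\begin{aligned}
H(u;e)&=\max\Big\{\sum_j\pi_j\,(x_j(e)-u_j):\ 0\le\pi_j\le M/d,\ \sum_j\pi_j\le1\Big\}\\
&=\min_{t\ge0}\Big\{t+\frac Md\sum_j\big(x_j(e)-u_j-t\big)_+\Big\}.
\end{aligned}\tag{5}
$$
The two expressions agree by linear programming duality. In words, $H$ averages the largest fraction $1/M$ of the logarithmic exceedances. It is convex in $u$, and any maximizer $\pi$ gives the subgradient $-\pi$. The bound $\|\pi\|_2^2\le M/d$ is what allows learning with $n\ll d$.

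> **Algorithm 2: Fast subset standardization**
>
> *Input:* four disjoint folds of $h$ residuals; $\gamma\in(0,\alpha/4]$.
>
> 1. Let $s$ be the coordinatewise maximum of the first fold.
> 2. Set $u^1=0$. For the $i$-th point $e$ of the second fold, take a maximizer $\pi$ in (5) at $(u^i;e)$ and set
> $$u^{i+1}=\operatorname{Proj}_{\mathcal U}\Big[u^i-\frac{\beta d\log\Lambda}{2\sqrt{Mh}}\Big(\frac{\mathbf 1}{d}-\frac\pi\beta\Big)\Big].$$
> Let $\bar u=h^{-1}\sum_{i=1}^hu^i$ and $v_j=s_j\exp(\bar u_j)$.
> 3. Define
> $$N(e)=\min\Big\{t>0:\frac1d\sum_j\Big(\frac{e_j}{tv_j}-1\Big)_+\le\frac{\Lambda^4}{n}\Big\}.$$
> Among the first $k$ points of the third fold, keep the $m$ with the smallest $N$. Let $\sigma$ be their coordinatewise maximum.
> 4. Calibrate $\sigma$ on the fourth fold.

Both $\pi$ and $N(e)$ are found by sorting $d$ numbers. The total cost is $O(nd\log(nd))$ operations.

## 4 Minimax Optimality

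Consider any sequence of triples $(n,d,J)$ along which
$$D:=d/J\to\infty\qquad\text{and}\qquad r:=\frac{n/J}{\log D}\to\infty. \tag{6}$$
Define
$$\kappa_*=\max\Big\{1,\frac{\log D}{\log r}\Big\},\qquad K_*=K(\kappa_*)=1+\theta(\kappa_*-1).$$

**Theorem 6** (The exact price). *Fix $\theta\in\{1,2\}$, $\varepsilon\in(0,1)$ and $\alpha_0\in(0,\alpha)$. If $J=1$ along the sequence, $\alpha_0=\alpha$ is also allowed. Assume (6).*

*(a) There are constants $\gamma,c>0$, depending only on $(\alpha,\alpha_0,\varepsilon)$, such that Algorithm 1 with $m=\lfloor ch\rfloor$ satisfies*
$$\inf_{P\in\mathcal P(J,\theta)}\mathbb P\big[\operatorname{gm}(W)\le(1+\varepsilon)K_*\,\mathrm{OPT}_{\alpha_0}(P)\big]\to1.$$

*(b) Every sequence of methods that are valid on $\mathcal P(J,\theta)$ satisfies*
$$\liminf\ \sup_{P\in\mathcal P(J,\theta)}\mathbb P\big[\operatorname{gm}(W)\ge(1-\varepsilon)K_*\,\mathrm{OPT}_{\alpha_0}(P)\big]\ge1-\alpha.$$

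Algorithm 1 needs to know neither $J$ nor $\theta$. The lower bound applies even to methods that know both and are valid only on that class. So, to first order, there is no cost for distribution-free validity, for adaptation, or for sample splitting.

For $J=1$, the hard instances in (b) have independent coordinates. Ignoring dependence can be expensive, by Proposition 3, but learning it adds nothing to the minimax price.

The theorem also shows that some restriction on $P$ is necessary. Suppose $d/n\to\infty$. A method can ignore extra data, so we may assume $n\ge\sqrt d$. Taking $J=\lfloor n/\log^2(d/n)\rfloor$ gives $\kappa_*\to\infty$. Hence no bounded ratio is possible over all distributions. Conversely, Theorem 5 with $\kappa=1$ shows that $n=O(d)$ suffices for ratio one over all distributions, at any fixed coverage margin and confidence level.

**Theorem 7** (Fast method). *Algorithm 2 is valid for exchangeable data. Let $J=1$, $d\to\infty$ and $\log d=n^{o(1)}$. For every $\varepsilon>0$ there is a constant $\gamma$, depending only on $(\alpha,\varepsilon)$, such that*
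$$\inf_{P\in\mathcal P(1,\theta)}\mathbb P\Big[\operatorname{gm}(W)\le(1+\varepsilon)\Big(1+\frac{2}{\log(1/\alpha)}\Big)K_*\,\mathrm{OPT}_\alpha(P)\Big]\to1.$$

The extra factor is below $1.87$ at $\alpha=0.1$ and tends to one as $\alpha\to0$.

## 5 Discussion and Future Work

Under log-concavity, a sample of size $d^{c}$, for any fixed $c>0$, is enough to obtain valid rectangles within a constant factor of the optimal width, in near-linear time. The unavoidable loss comes from extrapolating marginal tails from a probability of about $(\log d)/n$ down to $1/d$.

Several limitations remain. The exact constant is attained by an exponential-time search, and we do not know whether a polynomial-time method can attain it. The guarantee for Algorithm 2 covers a single log-concave component. Its tuning was chosen to keep the proof short and is meaningful only for very large $n$; we have not tested it numerically. We also leave open the regime $n=O(\log d)$, where avoiding a sample split as in Fan and Sesia (2025) may matter to first order. Finally, it would be useful to allow intervals that are off-center or whose widths depend on the features.

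## Appendix: Mathematical Proofs

### A.1 An Auxiliary Lemma

**Lemma S1.** *Assume (6), fix $\eta\in(0,1]$, and let $\kappa=(1+\eta)\kappa_*$. Then $K(\kappa)\le(1+2\eta)K_*$. If also $\lambda m\ge r^{1-o(1)}\log D$, then*
$$D\,\lambda^{-\kappa}\binom{m+\kappa}{m}^{-1}\to0.$$

*Proof.* We have $K(\kappa)=K_*+\theta\eta\kappa_*$ and $\kappa_*\le K_*$, which gives the first claim. Since $\log(1+x)\ge x/(1+x)$,
$$\log\binom{m+\kappa}{m}\ge\sum_{i=1}^m\frac{\kappa}{i+\kappa}\ge\kappa\log\frac{m+1+\kappa}{1+\kappa}\ge\kappa\log\frac{m}{2\kappa}.$$
Eventually $\kappa\le2\log D$, so $\lambda m/(2\kappa)\ge r^{1-o(1)}$. Also, $\log D\le\kappa_*\log r$. The logarithm of the quantity in the lemma is therefore at most
$$\kappa_*\log r\,\big[1-(1+\eta)(1-o(1))\big]\to-\infty.\qquad∎$$

### A.2 Proofs of Main Results

#### Proof of Theorem 5

Validity follows from Lemma 1. We may assume $h\gamma\ge2$, since otherwise the right side of (4) exceeds one.

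*Step 1: all candidates are evaluated accurately.* Let $F^I$ be the distribution function of $\Phi(E;\sigma^I)$ given $\sigma^I$. Let $\hat F^I$ be its empirical version on $[h]\setminus I$. For fixed $I$, these points are independent of $\sigma^I$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound,
$$\max_I\|\hat F^I-F^I\|_\infty\le\gamma \tag{7}$$
except with probability $2\binom hm e^{-2(h-m)\gamma^2}\le2\binom hm e^{-h\gamma^2/2}$.

*Step 2: one candidate is good.* Put $p_0=1-\alpha+4\gamma\ge1/2$ and write $P=p_0P_0+(1-p_0)P_1$. Attach to each observation a latent label recording its component. By Hoeffding's inequality, at least $m$ points of $[h]$ come from $P_0$, except with probability $e^{-h/8}\le e^{-h\gamma^2/2}$.

Let $I_0$ index the first $m$ of them. Given the labels, they are i.i.d. from $P_0$, so $\sigma^{I_0}\le w$. By Lemma 4 and Markov's inequality,
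$$P_0\{z:\Phi(|z|;\sigma^{I_0})>K(\kappa)\}\le\gamma,$$
except with probability at most the first term of (4). Hence
$$F^{I_0}(K(\kappa))\ge p_0(1-\gamma)\ge1-\alpha+3\gamma,$$
and (7) gives $q^{I_0}\le K(\kappa)$. By the choice of $\hat I$,
$$q^{\hat I}\operatorname{gm}(\sigma^{\hat I})\le K(\kappa)\operatorname{gm}(w).$$

*Step 3: calibration.* By (7), $F^{\hat I}(q^{\hat I})\ge1-\alpha+\gamma$. Lemma 1 gives $\hat Q\le q^{\hat I}$ except with probability $e^{-h\gamma^2/2}$. Adding the failure probabilities proves (4). ∎

#### Proof of Theorem 6(a)

Suppose first that $\alpha_0<\alpha$. Set $\gamma=(\alpha-\alpha_0)/5$, and choose $c\in(0,1/4]$ with $c\log(e/c)\le\gamma^2/4$. Then $\binom hm\le e^{h\gamma^2/4}$, so the second term of (4) tends to zero.

Let $w$ attain $\mathrm{OPT}_{\alpha_0}(P)$. Restrict each weighted component of $P$ to $\{|z|\le w\}$, and discard the pieces of mass less than $\gamma/J$. The remaining mass is at least $1-\alpha+4\gamma$. After normalization, it is a law $P_0$ as in Theorem 5, with $\lambda=\gamma/J$.

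Take $\kappa=(1+\varepsilon/2)\kappa_*$. The first term of (4) equals $D\lambda^{-\kappa}\binom{m+\kappa}{m}^{-1}$. Moreover, $\lambda m$ is at least a constant multiple of $n/J=r\log D$. By Lemma S1, this term tends to zero and $K(\kappa)\le(1+\varepsilon)K_*$. All these bounds are uniform in $P$.

If $J=1$ and $\alpha_0=\alpha$, use (3) to choose $\alpha_1<\alpha$ such that $\mathrm{OPT}_{\alpha_1}\le(1+\varepsilon/3)\mathrm{OPT}_\alpha$ for every log-concave law. Apply the previous case with $\alpha_1$ and $\varepsilon/3$. ∎

#### Proof of Theorem 6(b)

We take the features to be independent of the residuals, so they act only as auxiliary randomness. Define
$$L=\log r+\log\log r,\qquad T=\log D-\frac{4\log D}{\log r}-2\log\log D.$$
By (6), $L\sim\log r$ and $T\sim\log D$. We treat the subsequences with $T<L$ and with $T\ge L$ separately.

If $T<L$, then $K_*\to1$. Let $P$ be uniform on $[-1,1]^d$, so that $\mathrm{OPT}_{\alpha_0}(P)\le1$. The conditional coverage of $W$ is at most $\operatorname{gm}(W)^d$. Validity gives
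$$\mathbb P[\operatorname{gm}(W)\ge1-\varepsilon/2]\ge1-\alpha-(1-\varepsilon/2)^d,$$
which proves the claim. From now on, assume $T\ge L$.

*Step 1: a random family of laws.* Let $Z$ be standard exponential and put $b=L(1-1/\theta)$. If $\theta=1$, let $G_1$ be the law of $Z$ with an independent random sign. If $\theta=2$, let $G_1$ be the law of $Z-b$. In both cases,
$$G_1\{|z|>t-b\}=e^{-t}\qquad(t\ge L).$$
Let $G_0$ be $G_1$ conditioned on $\{|z|\le L-b\}$. Both laws are log-concave, both are symmetric if $\theta=1$, and eventually both have densities bounded by $2$.

For $A\in\{0,1\}^{J\times d}$, define
$$P_A=\frac1J\sum_{c=1}^J\ \bigotimes_{j=1}^dG_{A_{cj}}\ \in\mathcal P(J,\theta).$$
Draw the entries of $A$ independently, each equal to one with probability $p=1/(J\log D)$. Probabilities below include this draw. Put $\delta=(\log D)^{-1/2}$.

*Step 2: the oracle is narrow.* Let $w_j=L-b$ if column $j$ of $A$ is zero, and $w_j=2\log D$ otherwise. The expected miscoverage of $w$ is at most $dpD^{-2}=o(1)$. The expected fraction of nonzero columns is at most $Jp=\delta^2$. By Markov's inequality, with probability $1-o(1)$, the miscoverage is at most $\alpha_0$ and the fraction is at most $\delta$. On that event,
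$$\mathrm{OPT}_{\alpha_0}(P_A)\le(L-b)(2\log D)^\delta=(1+o(1))(L-b). \tag{8}$$

*Step 3: no long tail can be ruled out.* Let $\mathcal F$ be generated by the calibration residuals, their component labels, and the method's randomness. Let $n_c$ count the calibration points from component $c$. The prior and the likelihood both factorize, so the entries of $A$ are independent given $\mathcal F$.

If an observation from component $c$ has its $j$-th coordinate outside the support of $G_0$, then $A_{cj}=1$. Otherwise, the likelihood ratio of $A_{cj}=1$ to $A_{cj}=0$ is $(1-e^{-L})^{n_c}\le1$. In either case,
$$\mathbb P[A_{cj}=1\mid\mathcal F]\ge p(1-e^{-L})^{n_c}.$$
Note that $(n/J)e^{-L}=\log D/\log r$, and that $1-x\ge e^{-2x}$ for $0\le x\le1/2$. So if $n_c\le2n/J$, this posterior probability is at least
$$p'=p\exp(-4\log D/\log r).$$
Our choice of $T$ gives $dp'e^{-T}=\log D$.

*Step 4: a valid method is wide.* Let $\phi$ be the fraction of coordinates with $W_j\le T-b$. Condition on $\mathcal F$ and on the label $c$ of the test point. The test coordinates are then independent, with densities bounded by $2$. If $n_c\le2n/J$, the conditional coverage is at most
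$$\min\Big\{(1-p'e^{-T})^{\phi d},\ 4\min_jW_j\Big\}\le\min\Big\{D^{-\phi},\ 4\min_jW_j\Big\}.$$
This is uniformly $o(1)$ on the event that $\phi>\delta$ or $\min_jW_j<\delta$. By Chebyshev's inequality, the test label has $n_c>2n/J$ with probability at most $J/n=o(1)$.

Averaging (1) over $A$ now shows that $\phi\le\delta$ and $\min_jW_j\ge\delta$ with probability at least $1-\alpha-o(1)$. Since $1\le T-b\le\log D$, on that event
$$\operatorname{gm}(W)\ge(T-b)^{1-\delta}\delta^{\delta}=(1-o(1))(T-b). \tag{9}$$

Finally,
$$\frac{T-b}{L-b}=1+\theta\Big(\frac TL-1\Big)=(1+o(1))K_*.$$
Inequalities (8) and (9) hold together with probability at least $1-\alpha-o(1)$ on average over $A$. They therefore do so for at least one fixed $A$. ∎

#### Proof of Theorem 7

Validity follows from Lemma 1. The hypotheses imply (6), $\Lambda\to\infty$ and $\Lambda=n^{o(1)}$. All estimates below are uniform in $P$.

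*Step 1: pilot scales.* Theorem 2 and a union bound give
$$\mathbb P[E\not\le\Lambda\,\mathrm{med}]\le d\,2^{-\Lambda/2}=n^{-2}.$$
Thus $\mathrm{med}\le s\le\Lambda\,\mathrm{med}$, except with probability $d2^{-h}+1/n=o(1)$. Condition on such an $s$. Then $\mathbb P[E\not\le\Lambda s]\le n^{-2}$.

*Step 2: the relaxation loses little.* Define the convex function
$$g(u)=\frac1d\sum_ju_j+\frac1\beta\,\mathbb E\,H(u;E).$$
Let $w$ attain $\mathrm{OPT}_\alpha(P)$, and set $u^*_j=\log\min\{w_j/s_j,\Lambda\}$. Since $w\ge\mathrm{med}$, we have $u^*\in\mathcal U$. Moreover, $x_j(e)-u_j^*\le(\log(e_j/w_j))_+$, so $H(u^*;e)\le(\log\Phi(e;w))_+$.

Put $a=\log(1/\alpha)$, and let $Z$ be standard exponential. By Theorem 2 and Jensen's inequality,
$$\mathbb E\,H(u^*;E)\le\int_1^\infty\alpha^{(t+1)/2}\frac{dt}{t}=\alpha\,\mathbb E\log\Big(1+\frac{2Z}a\Big)\le\alpha\log\Big(1+\frac2a\Big).$$
Consequently,
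$$\operatorname{gm}(s)\exp\Big(\min_{\mathcal U}g\Big)\le(1+2/a)^{\alpha/\beta}\,\mathrm{OPT}_\alpha(P).$$

*Step 3: optimization.* We use the standard bound for averaged projected stochastic subgradient descent (Nemirovski et al., 2009). Suppose the domain lies within distance $\rho$ of the starting point and the stochastic subgradients have norm at most $G$. Then $h$ steps of size $\rho/(G\sqrt h)$ give expected suboptimality at most $\rho G/\sqrt h$.

Here we may take $\rho=\sqrt d\log\Lambda$ and $G=2\beta^{-1}\sqrt{M/d}$. These values give the step size in Algorithm 2, and
$$\mathbb E\,g(\bar u)-\min_{\mathcal U}g\le\frac{2\log\Lambda}{\beta}\sqrt{\frac Mh}=O\Big(\frac{\log\Lambda}{\sqrt\Lambda}\Big)\to0.$$
Let $\tau=\beta^{-1}\mathbb E[H(\bar u;E)\mid\bar u]$. By Markov's inequality, with probability $1-o(1)$,
$$\exp(\tau)\operatorname{gm}(v)=\operatorname{gm}(s)\exp(g(\bar u))\le(1+o(1))(1+2/a)^{\alpha/\beta}\,\mathrm{OPT}_\alpha(P). \tag{10}$$
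From now on, condition also on such a $\bar u$.

*Step 4: a convex set of inliers.* Markov's inequality gives $\mathbb P[H(\bar u;E)>\tau]\le\beta$. Consider any $e\le\Lambda s$ with $H(\bar u;e)\le\tau$, and put $y_j=e_j/(\exp(\tau)v_j)\le\Lambda^2$. The minimizing $t$ in (5) is at most $\tau$, and $H\le2\log\Lambda$ on $\mathcal U$. Therefore
$$\frac1d\sum_j(\log y_j)_+\le\frac{2\log\Lambda}{M}.$$
Using $(y-1)_+\le y(\log y)_+$, we get
$$\frac1d\sum_j(y_j-1)_+\le\frac{2\Lambda^3\log\Lambda}{n}\le\frac{\Lambda^4}{n}.$$
This says that $N(e)\le\exp(\tau)$. Hence
$$\mathbb P[N(E)\le\exp(\tau)]\ge1-\alpha+3\gamma-n^{-2}. \tag{11}$$

The map $z\mapsto N(|z|)$ is the gauge of a centrally symmetric convex body, so it is a norm. Since $P$ has a density, $N(E)$ has a continuous distribution function $F_N$.

Let $\hat t$ be the $(m+1)$-th smallest value of $N$ among the $k$ candidate points. Then $F_N(\hat t)$ is a uniform order statistic. As $k\to\infty$, it converges in probability to $1-\alpha+2\gamma$. By (11), $\hat t\le\exp(\tau)$ with probability $1-o(1)$.

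Given $\hat t$, the retained signed residuals are i.i.d. from
$$P_0=P\big(\,\cdot\mid N(|R|)<\hat t\,\big).$$
This law is log-concave, and it is symmetric if $P$ is.

*Step 5: the bounding box is small.* By the arithmetic–geometric mean inequality and the definition of $N$,
$$\frac{\operatorname{gm}(\sigma)}{\hat t\operatorname{gm}(v)}\le\frac1d\sum_j\frac{\sigma_j}{\hat tv_j}\le1+\sum_{i\text{ retained}}\frac1d\sum_j\Big(\frac{E^i_j}{\hat tv_j}-1\Big)_+\le1+\frac{m\Lambda^4}{n}\le1+\frac1\Lambda. \tag{12}$$

*Step 6: extrapolation and calibration.* Take $\kappa=(1+\gamma)\kappa_*$. Since $m=n^{1-o(1)}$ and $\log d=n^{o(1)}$, Lemma S1 applies with $\lambda=1$. By Lemma 4, the $P_0$-probability of $\{\Phi(|z|;\sigma)>K(\kappa)\}$ tends to zero in probability. So, with probability $1-o(1)$,
$$\mathbb P[\Phi(E;\sigma)\le K(\kappa)\mid\sigma]\ge F_N(\hat t)(1-o(1))\ge1-\alpha+\gamma.$$
Lemma 1 then gives $\hat Q\le K(\kappa)\le(1+2\gamma)K_*$ with probability $1-o(1)$. Combining this with (10), (12) and $\hat t\le\exp(\tau)$,
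$$\operatorname{gm}(W)\le(1+o(1))(1+2\gamma)(1+2/a)^{\alpha/(\alpha-3\gamma)}K_*\,\mathrm{OPT}_\alpha(P).$$
Choosing $\gamma$ small enough in terms of $(\alpha,\varepsilon)$ completes the proof. ∎
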